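\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\bphi}{\mathbf{\Phi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sIn}{\bs_{\mathrm{in}}}
\newcommand{\sOut}{\bs_{\mathrm{out}}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{A Short Proof of the Error-Correction Guarantee for LiRE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support estimate for a sparse signal misses $e$ true features. When does one pass of List Regression Error-correction (LiRE) restore all of them? Mehrabi and Tchamkerten gave a sufficient condition on the restricted isometry constants of the design matrix, and proved it through eight lemmas and a proposition.

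This paper derives their theorem, with the same constants and the same isometry order, from one eigenvalue bound and the Pythagorean theorem. The regression on the list leaves a residual that is controlled by the largest coefficient on the list. The normal equations then show that this coefficient is too large to belong to a false feature.

The shorter argument also proves more. It needs only an upper bound on the number of errors, and for a list of size $e$ it tolerates an isometry constant of order $e^{-1/3}$ instead of $e^{-1/2}$.
\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, error-correction, least squares, restricted isometry property, support recovery
\end{IEEEkeywords}

\section{Introduction}

Let $\bx^*\in\mathbb{R}^d$ be a signal whose support $\bs^*$ has at most $m$ elements, observed through
\begin{equation}\label{model}
\by=\bphi\bx^*,\qquad \bphi\in\mathbb{R}^{n\times d}.
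\end{equation}
Some algorithm has returned an estimate $\sIn$ of $\bs^*$ that may be incomplete. The LiRE module of Mehrabi and Tchamkerten~\cite{MT} revisits the features of this estimate one at a time. It drops a feature, lists the $\ell$ features most correlated with the residual, runs a regression, and fills the vacancy with the listed feature whose coefficient is largest in magnitude. The main theorem of~\cite{MT} says that, under conditions on the Restricted Isometry Property (RIP) constants of $\bphi$, the output contains $\bs^*$. Everything hinges on one question: why is the winner of the regression a true feature?

We answer it in two steps. Let $\delta$ be the relevant RIP constant, let $M$ be the magnitude of the winning coefficient, and let $\bh$ be the error of the regression outside the features that were kept. Up to factors $1+O(\delta)$, the steps are as follows.
\begin{itemize}
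\item The list explains at least a fraction $\ell/(e+1)$ of the residual energy, and the energy it explains is at most $\ell M^2$. By the Pythagorean theorem, $\|\bh\|^2\lesssim(e+1-\ell+2\delta\ell)M^2$.
\item If the winner is false, then $M$ is the magnitude of an entry of $\bh$, and the normal equation for that entry gives $M\lesssim\delta\|\bh\|$.
\end{itemize}
For small $\delta$ the two bounds are incompatible. It remains to iterate over the rounds and to check, by scalar arithmetic, that the hypotheses of~\cite{MT} make $\delta$ small enough.

\subsection{Related works}

The proof in~\cite{MT} is the only one we know of, and our references are to the arXiv version. It expresses regression coefficients through Schur complements. It then derives two competing inequalities between the signal mass caught by the list and the mass that the list misses (Lemmas~6 and~7 there), and treats separately the case where nothing is missed (Lemma~8). We keep the outer plan of that proof, which is to show by contradiction that every round inserts a true feature. Our second step is a variant of its Lemma~5. The saving comes from the first step. It never asks which true features are on the list, so the two inequalities and the case distinction disappear. No formula for the regression coefficients is needed either.

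The tools come from the analysis of greedy pursuits. Isometry bounds for columns projected away from the current support appear in Davenport and Wakin~\cite{DW} and Herzet \emph{et al.}~\cite{HSIG}. Lemma~\ref{lem} below is a version for three sets whose union may exceed the RIP order, and it rests on the same projection estimate as \cite[Lemma~2]{MT}. The bound on the explained energy is, up to a rounding, the noiseless case of an estimate of Wang, Kwon, Li, and Shim for generalized Orthogonal Matching Pursuit (OMP) \cite[Proposition~5]{WKLS}. Controlling a least squares error through the normal equations is a standard device, used for instance by Foucart~\cite{F}. Our contribution is to combine these tools for LiRE. We prove everything that we use.

The rule of taking the largest regression coefficient from a list of candidates also appears in the projection-based OMP of Chatterjee \emph{et al.}~\cite{CSVS}. For $\ell=1$, a round of LiRE is a step of OMP from a partly wrong support, a setting for which Ge and Chen~\cite{GC} found a sharp RIP condition.

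\subsection{Paper organization}

Section~\ref{sec:lire} describes LiRE and states the theorem of~\cite{MT}, followed by the stronger statement that our argument gives. Section~\ref{sec:analysis} proves both, and Section~\ref{sec:concl} lists some remaining questions.

\subsection{Notational conventions}

Features are elements of $\{1,\dots,d\}$, and those in $\bs^*$ are called true. For a set $S$ of features, $\bphi_S$ and $\bv_S$ denote the corresponding columns of $\bphi$ and entries of $\bv$, and $P_S$ is the orthogonal projection onto the column span of $\bphi_S$. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.

The RIP constant $\delta_t$ is the least $\delta\ge0$ such that
$$(1-\delta)\|\bv\|^2\le\|\bphi\bv\|^2\le(1+\delta)\|\bv\|^2$$
whenever $\bv$ has at most $t$ nonzero entries. Equivalently, it is the maximum of $\|\bphi_W^\sT\bphi_W-I\|$ over $|W|\le t$. Passing to an off-diagonal block gives
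\begin{equation}\label{offdiag}
\|\bphi_S^\sT\bphi_W\|\le\delta_t\qquad\text{if } S\cap W=\emptyset \text{ and } |S\cup W|\le t.
\end{equation}

\section{List Regression Error-Correction (LiRE)}\label{sec:lire}

LiRE receives $\bphi$, $\by$, $m$, a list size $\ell$, and an estimate $\sIn$ with $|\sIn|\le m$. It pads $\sIn$ arbitrarily to an array $\sOut$ of $m$ distinct features. For $i=1,\dots,m$ it then performs the following round.
\begin{enumerate}
\item Let $S$ consist of the entries of $\sOut$ other than the $i$th, and let $\br\defeq(I-P_S)\by$. If $\br=0$, stop.
\item Let $L$ consist of the $\ell$ features outside $S$ at which $\bphi^\sT\br$ is largest in magnitude (all features outside $S$, if there are fewer than $\ell$).
\item Let $\hat\bx$ minimize $\|\by-\bphi\hat\bx\|$ among vectors supported on $S\cup L$.
\item Choose $j\in L$ with $|\hat x_j|$ maximal, and write $j$ in position $i$ of $\sOut$.
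\end{enumerate}
Ties are broken arbitrarily. The output is the final array $\sOut$.

\begin{remark}
This description makes explicit two conventions from the prose of \cite[Section~II]{MT}, where each initial feature is examined and the expanded support has $m-1+\ell$ elements. First, the array is not re-sorted between rounds. Second, the list avoids $S$, which is only a tie-breaking rule because $\bphi_S^\sT\br=0$. Both conventions are needed even for $\bphi=I_4$. Take $\bx^*=(0,0,2,1)$, $m=\ell=2$, and $\sIn=[1,2]$, so that the first round yields $[3,2]$. If this array is re-sorted, or if the next list is allowed to be $\{3,4\}$, then the second round selects $3$ again and feature $4$ is missed.
\end{remark}

\subsection{Sufficient conditions for error-correction}

\begin{theorem}[Mehrabi and Tchamkerten {\cite[Theorem~1]{MT}}]\label{thm1}
In model~\eqref{model}, let $1\le\ell\le m\le n\le d$ and $|\sIn|\le m$. Put
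$$e\defeq|\bs^*\setminus\sIn|,\qquad t\defeq\max\{m+e,\ \ell+e+1\},\qquad \delta\defeq\delta_t,\qquad
\eta\defeq\frac{\sqrt2\,\delta(1-\delta^2)}{(1-\delta-\delta^2)(1-2\delta)}.$$
Assume that\footnote{For $\delta=0$ the right side of~\eqref{c2} is read as $+\infty$. Otherwise the hypotheses presuppose that the denominators are nonzero.}
\begin{align}
\ell&\le\max\{e,1\},\label{c1}\\
\sqrt{e+1}&\le\frac{\sqrt2\,(1-\delta-\delta^2)(1-2\delta)}{\delta(1+\delta)(1+2\delta-\delta^2)},\label{c2}\\
\sqrt\ell&>\frac{(1+\delta-\delta^2)\eta\sqrt{e+1}-1+\delta}{1-\delta-\delta\eta\sqrt{e+1}}\,\sqrt{e+1},\label{c3}\\
\delta_{\ell+m-1}&<1/2.\label{c4}
\end{align}
Then the output of LiRE with list size $\ell$ satisfies $\sOut\supseteq\bs^*$ and $|\sOut|=m$.
\end{theorem}

We obtain Theorem~\ref{thm1} as a special case of the next statement, whose hypothesis is the inequality that the argument produces.

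\begin{theorem}\label{thm2}
In model~\eqref{model}, let $1\le m\le d$, $|\sIn|\le m$, and $|\bs^*\setminus\sIn|\le\bar e$ for an integer $\bar e$. Put $k\defeq\bar e+1$, let $1\le\ell\le k$, and put
$$t\defeq\max\{m+\bar e,\ \ell+\bar e+1\},\qquad\delta\defeq\delta_t.$$
Assume that $\delta\le1/3$ and
\begin{equation}\label{key}
\Gamma\defeq\left(\frac{\delta}{1-\delta-\delta^2}\right)^2\frac{1+\delta}{1-2\delta}\,\lambda<1,
\qquad\text{where}\quad\lambda\defeq\frac{1+\delta}{1-\delta}\,k-\ell.
\end{equation}
Then the output of LiRE with list size $\ell$ satisfies $\sOut\supseteq\bs^*$ and $|\sOut|=m$.
\end{theorem}

\begin{example}[A list as long as the number of errors]\label{ex}
Let $\ell=e=\bar e\to\infty$. Theorem~\ref{thm1} requires $\delta\le\sqrt{2/(e+1)}$. In Theorem~\ref{thm2} we have $\lambda=1+2\delta k/(1-\delta)$, so $\delta\le c\,\bar e^{-1/3}$ gives $\Gamma\le2c^3+o(1)$. Any fixed $c<2^{-1/3}$ therefore suffices for large $\bar e$, at the same RIP order. The same list also corrects any smaller number of errors, whereas the guarantee for an unknown number of errors in \cite[Corollary~2]{MT} is limited to $\ell=1$.
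\end{example}

\section{Analysis}\label{sec:analysis}

\begin{lemma}\label{lem}
Let $S,T,L$ be sets of features such that $S$ is disjoint from $U\defeq T\cup L$ and the union of any two of the three sets has at most $t$ elements. Suppose $\delta\defeq\delta_t<1$, and put $\bA\defeq(I-P_S)\bphi_U$ and $\beta\defeq\delta^2/(1-\delta)$. Then, for all $\bv\in\mathbb{R}^U$,
\begin{equation}\label{spec}
(1-\delta-2\beta)\|\bv\|^2\le\|\bA\bv\|^2\le(1+\delta)\|\bv\|^2.
\end{equation}
If $\bv$ is supported on $T$, then also $\|\bA\bv\|^2\ge(1-\delta)\|\bv\|^2$.
\end{lemma}

\begin{proof}
Let $\bu\defeq\bphi_S^\sT\bphi_U\bv$. By~\eqref{offdiag}, $\|\bu\|\le\delta\|\bv_T\|+\delta\|\bv_{L\setminus T}\|\le\sqrt2\,\delta\|\bv\|$, and so
$$\|P_S\bphi_U\bv\|^2=\bu^\sT(\bphi_S^\sT\bphi_S)^{-1}\bu\le\frac{\|\bu\|^2}{1-\delta}\le2\beta\|\bv\|^2.$$
Since $\|\bA\bv\|^2=\|\bphi_U\bv\|^2-\|P_S\bphi_U\bv\|^2$, the RIP on $U$ gives~\eqref{spec}. If $\bv$ is supported on $T$, then $\bA\bv=\bphi_T\bv_T+\bphi_S\bv'$ for some $\bv'$, and the RIP on $S\cup T$ gives the last claim.
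\end{proof}

\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm2}, consider a round of LiRE in which $T\defeq\bs^*\setminus S$ has at most $k$ elements. If $\br=0$, then $T=\emptyset$. If $\br\ne0$, then the selected feature $j$ belongs to $T$.
\end{proposition}

\begin{proof}
We have $|S\cup T|\le m-1+k\le t$, so the columns of $\bphi_{S\cup T}$ are linearly independent. Hence $\br=0$ forces $T=\emptyset$.

Suppose $\br\ne0$. As $|L|\le\ell\le k$, Lemma~\ref{lem} applies, and we use its notation. Let $\bx$ and $\bz$ be the restrictions of $\bx^*$ and $\hat\bx$ to $U$. They are supported on $T$ and $L$, respectively. Put $\bh\defeq\bx-\bz$. Then $\br=\bA\bx$. The regression residual $\by-\bphi\hat\bx$ is orthogonal to the columns of $\bphi_{S\cup L}$, so it equals $(I-P_S)(\by-\bphi\hat\bx)=\bA\bh$, and
\begin{equation}\label{normal}
\bA_L^\sT\bA\bh=\bphi_L^\sT\bA\bh=0.
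\end{equation}

\noindent\textbf{Step 1: the winning coefficient controls the error.}
We have $\|\br\|^2=\langle\bx_T,\bphi_T^\sT\br\rangle\le\|\bx\|\,\|\bphi_T^\sT\br\|$, and $\|\bx\|\le\|\br\|/\sqrt{1-\delta}$ by Lemma~\ref{lem}. Therefore
\begin{equation}\label{energy}
(1-\delta)\|\br\|^2\le\|\bphi_T^\sT\br\|^2
\overset{(a)}{\le}\frac k\ell\|\bphi_L^\sT\br\|^2
\overset{(b)}{=}\frac k\ell\|\bA_L^\sT\bA\bz\|^2
\overset{(c)}{\le}\frac k\ell(1+\delta)\|\bA\bz\|^2.
\end{equation}
Here $(a)$ holds because $L$ carries the $\ell$ largest correlations outside $S$, while $|T|\le k$ and $\ell\le k$. Equality $(b)$ uses $\bphi_L^\sT\br=\bA_L^\sT\bA\bx$ and~\eqref{normal}, and $(c)$ uses~\eqref{spec}. In particular $\bz\ne0$, so $|z_j|=\|\bz\|_\infty>0$.

By~\eqref{normal}, the decomposition $\br=\bA\bz+\bA\bh$ is orthogonal. Combining this with~\eqref{energy} and $\|\bA\bz\|^2\le(1+\delta)\ell z_j^2$ yields
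\begin{equation}\label{step1}
(1-2\delta)\|\bh\|^2\le\|\bA\bh\|^2=\|\br\|^2-\|\bA\bz\|^2\le\frac\lambda\ell\|\bA\bz\|^2\le(1+\delta)\lambda z_j^2.
\end{equation}
The first inequality follows from~\eqref{spec}, since $2\beta\le\delta$ when $\delta\le1/3$.

\noindent\textbf{Step 2: the error controls a false coefficient.}
Suppose $j\notin T$, so that $h_j=-z_j$. By~\eqref{normal}, the $j$th entry of $(\bA^\sT\bA-(1-\beta)I)\bh$ is $(1-\beta)z_j$. By~\eqref{spec}, $\|\bA^\sT\bA-(1-\beta)I\|\le\delta+\beta$. Hence
$$|z_j|\le\frac{\delta+\beta}{1-\beta}\|\bh\|=\frac{\delta}{1-\delta-\delta^2}\|\bh\|.$$
With~\eqref{step1} this gives $z_j^2\le\Gamma z_j^2$, which contradicts~\eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We claim that after $i$ completed rounds the array has $m$ distinct entries, misses at most $\bar e$ true features, and holds true features in its first $i$ positions. This is clear for $i=0$. In the next round, dropping an entry leaves $|T|\le\bar e+1=k$. Unless LiRE stops, Proposition~\ref{prop} shows that it inserts an element of $T$, which proves the claim for $i+1$.

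If LiRE stops early, then $\bs^*\subseteq S\subseteq\sOut$ by Proposition~\ref{prop}. Otherwise the output consists of $m$ distinct true features, and these exhaust $\bs^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We check the hypotheses of Theorem~\ref{thm2} with $\bar e=e$ and $k=e+1$. The two definitions of $t$ agree, and $\rho\defeq\sqrt{\ell/k}\le1$ by~\eqref{c1}. If $\delta=0$, then $\Gamma=0$ and we are done. For $\delta>0$, put
$$D\defeq(1-\delta-\delta^2)(1-2\delta),\qquad q\defeq1+2\delta-\delta^2,\qquad w\defeq\frac{\sqrt{2k}\,\delta(1+\delta)}{D}.$$
Then $\eta\sqrt k=(1-\delta)w$, and conditions~\eqref{c2} and~\eqref{c3} read
\begin{equation}\label{rewrite}
0<qw\le2,\qquad\qquad\rho>\frac{(q-\delta)w-1}{1-\delta w}=1-\frac{2-qw}{1-\delta w}.
\end{equation}
The last fraction is positive because $\rho\le1$, and its numerator is nonnegative. Thus $\delta w<1$.

We first show that $\delta<1/3$. By~\eqref{rewrite}, $q$ and $D$ have the same sign. They are not both negative, since $q>0$ for $\delta\le1$ and $D>0$ for $\delta\ge1$. So $q$, $D$, and $w$ are positive, and in particular $\delta<1+\sqrt2$. From $\delta w<1$ and $k\ge1$ we get
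$$0<D-\sqrt2\,\delta^2(1+\delta)=1-3\delta-(\sqrt2-1)\delta^2+(2-\sqrt2)\delta^3.$$
This cubic is convex on $[1/3,\,1+\sqrt2]$, and its values at the endpoints, $(5-4\sqrt2)/27$ and $1-\sqrt2$, are negative. Hence $\delta<1/3$.

It follows that $q-\delta\ge1$, so~\eqref{rewrite} gives $w\le(q-\delta)w<1+\rho(1-\delta w)\le1+\rho$. Therefore $w^2<2(1+\rho^2)=2(k+\ell)/k$. The positive numbers $k+\ell$ and $\lambda$ have sum $2k/(1-\delta)$, so their product is at most $k^2/(1-\delta)^2$. Consequently
$$\Gamma=\frac{1-2\delta}{1+\delta}\cdot\frac{w^2\lambda}{2k}
<\frac{1-2\delta}{1+\delta}\cdot\frac{(k+\ell)\lambda}{k^2}
\le\frac{1-2\delta}{(1+\delta)(1-\delta)^2}\le1,$$
which is~\eqref{key}.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The guarantee for LiRE follows from using the normal equations~\eqref{normal} twice: on the whole list to bound the regression error, and at the winning feature to bound its coefficient. Neither condition~\eqref{c4} nor the normalization of the columns assumed in~\cite{MT} is needed. Two questions remain.
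\begin{itemize}
\item We have not tried to optimize~\eqref{key}. What is the best exponent in Example~\ref{ex}, and what is the sharp RIP condition for a given list size?
\item The analysis is noiseless. The normal equations persist under additive noise, so the two steps of Proposition~\ref{prop} may offer a route to the noisy guarantees asked for in~\cite{MT}.
\end{itemize}

\end{document}
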